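\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
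\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sco}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Dynamic Regret of Nonstationary Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonstationary low-rank Markov decision process (MDP), the dynamics drift across episodes and are linear in a representation that the agent does not know. We determine the minimax dynamic regret over $K$ episodes, up to factors polynomial in the rank, the horizon and $\log K$. With $A$ actions, $e^{\ell}$ candidate representations, total variation $\Delta$ of the MDP and total variation $\Delta^\phi\le\Delta$ of the representation, it is the smaller of $K$ and
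\[
\sqrt{A\ell K}+(A^2\ell\Delta)^{1/5}K^{3/5}+\big(\Delta+A\sqrt{\ell\Delta\Delta^\phi}+A\ell\Delta^\phi\big)^{1/3}K^{2/3}.
\]
When the representation is fixed, the leading term is $\Delta^{1/3}K^{2/3}$. This is the rate for linear MDPs with \emph{known} features, and it contains neither $A$ nor $\ell$. Our algorithm, MERIT, is model-free, is charged for every episode it plays, and needs no reachability or task-diversity assumption. It is statistically efficient but not computationally efficient. We also give a version, Ada-MERIT, that attains the known-feature leading term without knowing the variation budgets.
\end{abstract}

\section{Introduction}

One reason to learn a representation in reinforcement learning (RL) is that it may outlast the environment in which it was learned. The preferences of users or the friction under a robot may change daily, while the features that describe a user or a terrain change rarely. An agent should then pay for the features once, and afterwards track only a few linear coefficients.

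Nonstationary low-rank MDPs, introduced by \citet{cheng2023}, are a natural model in which to test this hope. Each transition kernel is the inner product of an unknown representation $\phi$, taken from a class $\Phi$, and an unknown state embedding. Both may drift. \citet{cheng2023} bound the average suboptimality of their target policies at the rate $K^{-1/6}$, and at the rate $K^{-1/4}$ when $\phi$ is fixed. They do not charge for exploration episodes, and they assume that transition densities are bounded above and below. Their algorithm relearns the representation from a sliding window, so the cost of drift is multiplied by powers of $A$ and $\ell=\log|\Phi|$ even when $\phi$ never moves. With known features, by contrast, the optimal dynamic regret is $\sqrt K+\Delta^{1/3}K^{2/3}$ for any number of actions \citep{zhou2020,wei2021}. This leaves a basic question: \emph{what does it cost not to know the representation in a changing environment?}

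Two obstacles stand in the way of the known-feature rate. (a) To track the environment to accuracy $\eps$ at that rate, the agent must discard its linear coefficients about every $\eps^{-2}$ episodes. Learning a representation to the same accuracy takes about $A\ell\eps^{-2}$ episodes, so no window is long enough. (b) Within one window the agent can try each action only about $\eps^{-2}/A$ times. Evidence against a wrong representation therefore lies far below the noise, and its sign may change from window to window. Moreover, the states where this evidence is found must be reached using the representation under suspicion.

Our \textbf{main contribution} is an answer that is tight in $K$, $A$, $\ell$, $\Delta$ and $\Delta^\phi$ simultaneously.
\begin{itemize}
\item We propose MERIT. It plans with the median of a weighted ensemble of representations, and it reweights the ensemble through pairwise tests whose weak evidence accumulates across windows. With known budgets it attains the rate in the abstract (Theorem~\ref{thm:base} and Corollary~\ref{cor:rate}).
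\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For a fixed representation there are three regimes, including an intermediate one with regret $(A^2\ell\Delta)^{1/5}K^{3/5}$. The known-feature term dominates exactly when $\Delta^2K\ge A^6\ell^3$.
\item We give Ada-MERIT, which does not know the budgets (Theorem~\ref{thm:ada}). For a fixed representation its regret is $\Delta^{1/3}K^{2/3}+A\sqrt{\ell K}$, so the representation costs an additive term that does not depend on the drift.
\end{itemize}
We do not optimize the dependence on the rank and the horizon.

\section{Related Works}

\textbf{Nonstationary RL.} The rate $\Delta^{1/3}K^{2/3}$ was identified for bandits by \citet{besbes2014} and for tabular MDPs by \citet{mao2021}. \citet{zhou2020} and \citet{touati2020} studied linear MDPs. The MASTER reduction of \citet{wei2021} attains this rate for linear MDPs without knowledge of $\Delta$. \citet{feng2023} treat general function classes with a sliding window, and each window pays for the whole class. The closest work is \citet{cheng2023}, whose setting we compare with ours in Section~\ref{sec:assume}.

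\textbf{Low-rank MDPs with Fixed Transitions.} Sample-efficient algorithms were given by \citet{jiang2017}, \citet{agarwal2020}, \citet{uehara2022} and \citet{mhammedi2023}. \citet{huang2026} obtain near-optimal PAC bounds. Regret of order $\sqrt K$ was shown under low Bellman rank by \citet{dong2020}, and for adversarial linear rewards by \citet{liu2025}.

\textbf{Shared Representations.} \citet{cheng2022} and \citet{agarwal2023} transfer a representation from source MDPs to a target MDP, under assumptions that relate the target to the sources. Sequences of linear bandit tasks with a common subspace were studied with a diversity assumption by \citet{qin2022}, and without one by \citet{duong2024,duong2026}. \citet{duong2024} also keep weights on representations across tasks. In those problems each task is stationary, task boundaries are known, and there are no states to reach.

\textbf{Borrowed Techniques.} Second-order statistics can detect a linear signal that is too weak to estimate \citep{kong2018}. \citet{foster2019} used this for model selection in contextual bandits, and \citet{kong2020} multiplied two halves of a small sample to learn a subspace across regression tasks. Our tests build on these ideas. We also use optimistic value iteration \citep{jin2020}, minimum-distance estimation \citep{yatracos1985}, inverse-gap weighting \citep{abe1999,foster2020} and the Prod update \citep{cesa2007}. Our potential lemma is an eluder-type bound \citep{russo2013} proved with barycentric spanners \citep{awerbuch2008}. \citet{huang2026} use a related $\ell_1$ volume argument.

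\section{Formulation}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Vector norms are Euclidean, and total variation distance is half the $\ell_1$ distance. We write $x\lesssim y$ if $x\le C(dH\log 2K)^{C}y$ for an absolute constant $C$. This notation hides no dependence on $A$, $\ell$ or the budgets.

\subsection{Episodic Low-rank MDPs}

An MDP $\Mc$ has a countable state space $\Sc$, a set $\Ac$ of $A\ge2$ actions, a horizon $H$, a fixed initial state $s_1$, kernels $P_h$ and rewards $r_h\ge0$. We assume $\sum_h r_h(s_h,a_h)\le1$ for every sequence of states and actions. The value functions of a policy $\pi$ and of an optimal policy are $V_h^\pi$ and $V_h^\star$, and the optimal action values are $Q_h^\star$. We abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^\star=V_1^\star(s_1)$. The Bellman backup is
\[
\Tc_hV(s,a)=r_h(s,a)+\E_{s'\sim P_h(\cdot|s,a)}V(s').
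\]

\begin{definition}[Low-rank MDP]
An MDP has representation $\phi=(\phi_h)_{h\in[H]}$, where $\phi_h:\Sc\times\Ac\to\Rb^d$ and $\|\phi_h\|\le1$, if
\[
P_h(s'|s,a)=\ip{\phi_h(s,a)}{\mu_h(s')},\qquad r_h(s,a)=\ip{\phi_h(s,a)}{\vartheta_h},
\]
with $\|\vartheta_h\|\le\sqrt d$ and $\|\sum_{s'}\mu_h(s')V(s')\|\le\sqrt d$ for all $V:\Sc\to[0,1]$.
\end{definition}
For such $V$ we thus have $\Tc_hV=\ip{\phi_h}{w}$ for some $w$ with $\|w\|\le2\sqrt d$.

\subsection{Nonstationary Dynamics and Representations}

Before the interaction, the environment fixes MDPs $\Mc^1,\dots,\Mc^K$ with representations $\phi^1,\dots,\phi^K$. In episode $k$ the agent chooses a policy $\pi_{(k)}$ and runs it once in $\Mc^k$. It sees only the states, actions and rewards of that trajectory.

\subsection{Learning Goal and Evaluation Metric}

We measure the expected dynamic regret
\[
\Reg(K)=\E\sum_{k=1}^K\big(V^\star_{\Mc^k}-V^{\pi_{(k)}}_{\Mc^k}\big).
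\]
Thus $\Reg(K)/K$ is the expectation of the average dynamic suboptimality gap of \citet{cheng2023}, under the added requirement that the evaluated policies are the ones that collect the data.

\section{Ensemble Algorithm and Theoretical Guarantee}

\subsection{Base Algorithm: MERIT}

\textbf{Summary of Design Ideas:} MERIT (Algorithm~\ref{alg:merit}) cuts time into short windows. Only weights on $\Phi$ survive from one window to the next. Inside a window it works through accuracies $\eps=1,\frac12,\dots,\eps_0$ and makes one or more \emph{calls} at each. A call has three steps: it trains policies with the current weights, audits the representations, and updates the weights. We will show that when training fails, the true representation gains weight in expectation.

\textbf{Parameters.} Let $\ell\ge1$ satisfy $\log|\Phi|\le\ell$. The algorithm takes a power of two $B\in[1,A]$. A larger $B$ gives shorter windows and slower weight updates. Put $\Gamma=AB\ell$ and assume $\Gamma\le K$, since otherwise our bounds hold for any algorithm. Let $\eps_0$ be the power of two in $(\frac12\sqrt{\Gamma/K},\sqrt{\Gamma/K}]$. Set
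\begin{gather*}
m=\lceil10dH\log_2(2K)\rceil,\qquad \chi=4000mHd^2,\qquad N_a=\lceil2(400H)^2\log K\rceil,\\
\Upsilon=m(1+mH+2HN_a),\qquad \tau_0=\frac{A}{B\eps_0^2},\qquad \tau=\lceil2\Upsilon\tau_0\rceil .
\end{gather*}
At accuracy $\eps$ we use three thresholds, each proportional to $\eps$:
\[
\kappa=c_1Hm\eps,\qquad b=c_2\chi d^2\kappa^2/\eps,\qquad \theta=\chi b/m .
\]
The step size $\eta\in(0,\frac14]$ is a small absolute constant, and $c_1,c_2$ are large absolute constants. They are chosen in this order in Appendix~\ref{app:base}.

\begin{algorithm}[t]
\caption{MERIT (Median Ensemble of Representations with Importance-weighted Tests)}\label{alg:merit}
\begin{algorithmic}[1]
\STATE For each $\eps\in\{1,\frac12,\dots,\eps_0\}$, let $\rho_\eps$ be uniform on $\Phi$.
\FOR{each window of $\tau$ episodes}
\STATE Set the benchmark $v=0$ and let the incumbent policy $\bar\pi$ be arbitrary.
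\FOR{stage $\eps=1,\frac12,\dots,\eps_0$}
\IF{$\eps\le B\eps_0$ (fine stage)}
\STATE Make one call with $\rho=\rho_\eps$: train; audit once with $n=A/(B\eps_0\eps)$ and $R=B\kappa\sqrt{\eps_0/\eps}$; update $\rho_\eps$ by \eqref{eq:update} with $\tilde\sco=\sco$.
\ELSE
\STATE (Coarse stage.) Make $\eps/(B\eps_0)$ calls, each with the current $\rho=\rho_\eps$: train; audit $N_a$ times with $n=A/\eps^2$ and $R=\kappa$; update $\rho_\eps$ by \eqref{eq:update} with $\tilde\sco=(\bar\sco-\frac1{200H})_+$, where $\bar\sco$ is the average score.
\ENDIF
\ENDFOR
\STATE Play $\bar\pi$ for the rest of the window.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 1. Training with the Median.} Training has at most $m$ rounds. Round $i$ produces a policy $\pi^i$ and a weight $\alpha_i\in(0,1]$. A \emph{sample at rate $x$} of some of these policies consists of $\lceil x\alpha_l\rceil$ new episodes of each $\pi^l$ among them. Let $\Wc$ be a minimal $\eps$-net of the ball of radius $W=3\kappa K$ in $\Rb^d$, contained in that ball. When $\phi$ and $h$ are clear, $f_w$ denotes $\ip{\phi_h}{w}$ clipped to $[-1,3]$.

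Let $Q_h^0\equiv1$ and $V^i_{H+1}\equiv0$. In round $i$, for $h=H,\dots,1$, take a new sample of $\pi^1,\dots,\pi^{i-1}$ at rate $\eps^{-2}$. Let $x_t$ be the state-action pair of its episode $t$ at step $h$. Let $y_t$ be the reward at that step plus $V^i_{h+1}$ of the next state. For each $\phi\in\Phi$ define
\begin{equation}\label{eq:conf}
\Cc_h^i(\phi)=\Big\{w\in\Wc:\ \Big|\eps^2\sum_t\big(y_t-f_w(x_t)\big)\,\sgn\big(f_{w'}(x_t)-f_{w''}(x_t)\big)\Big|\le10b\ \ \forall w',w''\in\Wc\Big\}.
\end{equation}
Let $\bar Q^i_{h,\phi}=\max_{w\in\Cc_h^i(\phi)}f_w$ pointwise, and let it be $1$ if the set is empty. Let $\med_h^i(s,a)$ be a median of $\bar Q^i_{h,\phi}(s,a)$ under $\phi\sim\rho$. Set
\[
Q_h^i=\min\{Q_h^{i-1},(\med_h^i)_+\},\quad V_h^i=\max_aQ_h^i(\cdot,a),\quad \gap_h^i=V_h^i-Q_h^i,\quad \omega_h^i=\frac{\eps}{\eps+\gap_h^i}.
\]
The policy $\pi_h^i(\cdot|s)$ gives probability $\omega_h^i(s,a)/A$ to each action and adds the remaining probability to a greedy action. Its expected gap at any state is at most $\eps$.

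The round ends with a \emph{trial}, which plays $\pi^i$ for up to $\eps^{-2}$ episodes. After $t$ of them, let $D_h^i$ be the sum over these episodes of $V_h^i(s_h)-\sum_{h'\ge h}r_{h'}$. The trial stops as soon as
\[
\text{(R1)}\quad \eps^2t\,\big(v-V_1^i(s_1)\big)>\theta,\qquad\text{or}\qquad\text{(R2)}\quad\eps^2D_h^i>\theta\ \text{ for some }h .
\]
Let $\alpha_i$ be $\eps^2$ times the length of the trial. If only (R2) fires, training moves to the next round, unless $i=m$. If (R1) fires, training ends. If neither fires, training \emph{accepts} $\pi^i$ and ends. In that case, if $V_1^i(s_1)-2\theta>v$, we set $v=V_1^i(s_1)-2\theta$ and $\bar\pi=\pi^i$. Let $I\le m$ be the number of rounds played.

\textbf{Step 2. Pairwise Audit.} The audit asks whether a \emph{challenger} $\phi'$ explains a part of some Bellman backup that a \emph{defender} $\phi$ misses. It treats the steps $h=H,\dots,1$ in turn. For each $h$ it takes $1/\eps$ consecutive new samples of $\pi^1,\dots,\pi^I$, each at rate $n\eps$. We call these samples \emph{segments}.

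For an episode $t$ of these samples, let $g(t)$ be its segment and let $(s_t,a_t,r_t,s_t')$ be its transition at step $h$. If it played $\pi^l$, put $\omega_t(a)=\omega_h^l(s_t,a)$ and $p_t(a)=\pi_h^l(a|s_t)$. Draw independent uniform signs $z_t$. Then do the following for every ordered pair $(\phi,\phi')$.

\emph{(i) Design.} Let $\psi=(\phi_h,\phi'_h)\in\Rb^{2d}$ and $\psi_{t,a}=\psi(s_t,a)$. By Lemma~\ref{lem:kw}, there is a distribution $q_t$ on $\Ac$ with
\begin{equation}\label{eq:design}
\omega_t(a)\psi_{t,a}\psi_{t,a}^\top\preceq2d\sum_{a'}q_t(a')\omega_t(a')\psi_{t,a'}\psi_{t,a'}^\top\qquad\text{for all }a .
\end{equation}
Put $\nu_{t,a}=q_t(a)\omega_t(a)/n$ and $\Sigma_g=K^{-2}\mathrm{Id}+\eps^{-1}\sum_{t:g(t)=g}\sum_a\nu_{t,a}\psi_{t,a}\psi_{t,a}^\top$.

\emph{(ii) Projection.} For a family $u=(u_g)_g$ of vectors in $\Rb^{2d}$ define the Euclidean vector
\[
Ju=\Big(\big(\sqrt{\nu_{t,a}}\,\ip{\psi_{t,a}}{u_{g(t)}}\big)_{t,a},\ \big(\sqrt\eps\,u_g/K\big)_g\Big),\qquad\text{so that}\quad\|Ju\|^2=\eps\sum_g\|u_g\|_{\Sigma_g}^2 .
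\]
Let $E_0$ be the image under $J$ of the families $u_g=(w_g,0)$. Let $E_1$ be the image of the families $u_g=(w_g,w')$, where $w'$ does not depend on $g$. Let $\Pi$ be the orthogonal projection onto $E_1\cap E_0^\perp$, which has dimension $d$. Thus the defender may use different coefficients in each segment, while the challenger may not.

\emph{(iii) The challenger's values.} Define
\[
e_{h,\phi,g}=10\min\big\{3,\ 3\kappa\|\psi\|_{\Sigma_g^{-1}}+2\eps\big\},\quad
\bar e_h=\E_{\phi\sim\rho}\,\eps\sum_ge_{h,\phi,g},\quad
U_h^i=\min\big\{1,\max_a(Q_h^i+\bar e_h)(\cdot,a)\big\},
\]
and $U_{H+1}^i\equiv0$. These functions depend on the challenger $\phi'$, which we omit from the notation. The functions $U^i_{h+1}$ are fixed before the samples for step $h$ are taken.

\emph{(iv) Score.} With $\mathbf e_{t,a}$ the coordinate vectors, put
\[
Y_t=\Big(\frac{\sqrt{\nu_{t,a_t}}}{p_t(a_t)}\big(r_t+U^i_{h+1}(s_t')\big)\,\Pi\mathbf e_{t,a_t}\Big)_{i\in[I]},\qquad X_h^\pm=2\sum_{t:z_t=\pm1}Y_t .
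\]
Let $\varsigma(x)=x/\sqrt{R^2+\|x\|^2}$. The audit returns
\[
\sco(\phi,\phi')=\frac1H\sum_{h=1}^H\ip{\varsigma(X_h^+)}{\varsigma(X_h^-)}\in[-1,1].
\]

\textbf{Step 3. Weight Update.} Weight moves from defenders to successful challengers:
\begin{equation}\label{eq:update}
\rho(\phi')\leftarrow\rho(\phi')\big(1+\eta Z(\phi')\big),\qquad Z(\phi')=\E_{\phi\sim\rho}\big[\tilde\sco(\phi,\phi')-\tilde\sco(\phi',\phi)\big].
\end{equation}
Since $|Z|\le2$ and $\E_{\phi'\sim\rho}Z(\phi')=0$, the weights remain a positive probability vector.

\subsection{Technical Assumptions}\label{sec:assume}

\begin{assumption}[Realizability]\label{as:real}
The agent knows a finite class $\Phi$ of representations that contains $\phi^1,\dots,\phi^K$.
\end{assumption}

\textbf{Variation Budgets:} We define
\begin{align*}
\Delta&=\sum_{k<K}\sum_h\sup_{s,a}\Big(|r_h^{k+1}(s,a)-r_h^k(s,a)|+\|P_h^{k+1}(\cdot|s,a)-P_h^k(\cdot|s,a)\|_{TV}\Big),\\
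\Delta^\phi&=\sum_{k<K}\sum_h\sup_{s,a}\|\phi_h^{k+1}(s,a)-\phi_h^k(s,a)\|.
\end{align*}
Unlike \citet{cheng2023}, we need no class containing the embeddings $\mu$, no bounds on densities, no square-root variation budget and no budget for the optimal policies. Their result is more general in one respect: it allows arbitrary adversarial rewards, revealed after each round. Our rewards are linear, are seen only along the trajectory, and contribute to $\Delta$. An arbitrary fixed known reward fits our model, because it can be appended to the features at the price of doubling $d$. Their algorithm also has a computational advantage. It uses a maximum likelihood oracle, whereas MERIT enumerates $\Phi\times\Phi$ and $\Wc$.

\subsection{Theoretical Guarantee}

The analysis rests on three facts.
\begin{enumerate}
\item \emph{Failure leaves evidence.} If training does not find a good policy, then the true representation detects a signal of size $\kappa$ against a constant fraction of the ensemble, on states that the agent visited. This needs no coverage assumption, and $\kappa$ does not involve $A$.
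\item \emph{Weak evidence adds up.} The noise in $X_h^\pm$ has size about $\sqrt{A/n}$, which can be much larger than $\kappa$. The mean of the score nevertheless behaves like the squared signal, so it does not cancel when the signal changes sign.
\item \emph{Drift does little harm to the true representation.} With one coefficient vector for the whole audit, drift $\delta$ in a window would enter our bound on the false evidence as $\delta^2$. Separate coefficients in each segment reduce this to $\eps\delta$, which the budget $\Delta$ controls.
\end{enumerate}

\begin{theorem}\label{thm:base}
Under Assumption~\ref{as:real}, MERIT with parameter $B$ satisfies
\[
\Reg(K)\lesssim\sqrt{AB\ell K}+K\Big(\frac{\Delta}{B^2\ell}+\min\{\Delta^\phi,\Delta\}\Big).
\]
\end{theorem}

Drift that leaves the representation intact is thus discounted by the factor $B^2\ell$. Because of the minimum, we lose nothing by assuming $\Delta^\phi\le\Delta$. Define
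\begin{equation}\label{eq:rate}
\Rc=\sqrt{A\ell K}+(A^2\ell\Delta)^{1/5}K^{3/5}+\big(\Delta+A\sqrt{\ell\Delta\Delta^\phi}+A\ell\Delta^\phi\big)^{1/3}K^{2/3}.
\end{equation}

\begin{corollary}\label{cor:rate}
If upper bounds $\Delta$ and $\Delta^\phi$ on the budgets are known, then MERIT with periodic restarts satisfies
\begin{equation}\label{eq:tradeoff}
\Reg(K)\lesssim\sqrt{AB\ell K}+\Big(\frac AB\Delta+AB\ell\Delta^\phi\Big)^{1/3}K^{2/3}.
\end{equation}
For a suitable $B$, this gives $\Reg(K)\lesssim\min\{K,\Rc\}$.
\end{corollary}

Every term of \eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $H\ge3$, $A\ge16$, $\ell\ge10\log A$, $K\ge1$ and $0\le\Delta^\phi\le\Delta$. There is a class $\Phi$ with $\log|\Phi|\le\ell$ such that every algorithm has $\Reg(K)\ge c\min\{K,\Rc\}$ on some sequence that satisfies Assumption~\ref{as:real} and has budgets at most $\Delta$ and $\Delta^\phi$. Here $c>0$ is an absolute constant. The reward can be taken fixed and known, and the embedding $\mu$ can be taken from a known set of size two.
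\end{theorem}

Two special cases show what the rate means. If $\Delta^\phi=\Delta$, it is of order $\sqrt{A\ell K}+(A\ell\Delta)^{1/3}K^{2/3}$: the representation must be relearned as the environment moves. If $\Delta^\phi=0$, it is of order
\[
\begin{cases}
\sqrt{A\ell K}, & \Delta^2K\le A\ell^3,\\
(A^2\ell\Delta)^{1/5}K^{3/5}, & A\ell^3\le\Delta^2K\le A^6\ell^3,\\
\Delta^{1/3}K^{2/3}, & \Delta^2K\ge A^6\ell^3 .
\end{cases}
\]
In the first regime the drift does not affect the rate. In the last regime, knowing the representation would not improve it.

\section{Parameter-free Algorithm: Ada-MERIT}

For a given $B$, Corollary~\ref{cor:rate} uses the budgets only to set the restart period. Ada-MERIT finds a period by comparing long runs of MERIT with randomly scheduled short runs. Random multi-scale schedules of this kind are due to \citet{auer2019} and \citet{wei2021}.

Assume $\Gamma\le K$. Call the powers of two in $[\Gamma,2K)$ \emph{lengths}, and let $L$ be their number. Let $c_\star\lesssim1$ bound the factor hidden in Theorem~\ref{thm:base} for all horizons up to $2K$, and let it be at least a large constant times $\sqrt{\log 2K}$. Put $\beta_T=c_\star\sqrt{\Gamma T}$.

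\begin{algorithm}[h]
\caption{Ada-MERIT}
\begin{algorithmic}[1]
\STATE Let $P$ be the largest length.
\STATE Start a phase. Group the remaining episodes into \emph{cycles} of $L$ episodes. In each cycle, reserve the first slot for length $P$ and one slot for each smaller length.
\STATE For each length $T\le P$, cut the cycles into consecutive \emph{blocks} of $T$ cycles. Activate each block independently with probability $\sqrt{T/P}$.
\STATE Each active block runs a new copy of MERIT with horizon $T$ in its slots. Any unused slot repeats the policy played in the first slot of its cycle.
\STATE When an active block of length $S$ ends, compare it with each longer active block that contains it. Raise an \emph{alarm} for each such block whose reward over these $S$ cycles is lower by more than $2\beta_S$.
\STATE Once the phase has $N_P=\lceil32L^2K/P\rceil$ alarms, end it, halve $P$ and go to line 2.
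\end{algorithmic}
\end{algorithm}

A phase with the smallest length has no alarms, so the algorithm is well defined.

\begin{theorem}\label{thm:ada}
Under Assumption~\ref{as:real}, for every power of two $B\in[1,A]$, Ada-MERIT satisfies \eqref{eq:tradeoff} without knowing $\Delta$ or $\Delta^\phi$. In particular, the largest $B$ gives
\[
\Reg(K)\lesssim\Delta^{1/3}K^{2/3}+A\sqrt{\ell K}+(A^2\ell\Delta^\phi)^{1/3}K^{2/3}.
\]
\end{theorem}

The choice $B=1$ is within a factor $A^{1/3}$ of the minimax rate for all budgets at once. The value of $B$ that is optimal in $A$ depends on the budgets, and we do not know whether it can be chosen adaptively.

\textbf{Comparison with \citet{wei2021}:} MASTER requires a measure of nonstationarity that dominates the change in the value of every policy. The discounted measure $\Delta/(B^2\ell)+\Delta^\phi$ does not have this property, so a direct use of MASTER would lose the discount. Ada-MERIT compares two learners over the same cycles, where changes in the optimal value nearly cancel.

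\section{Conclusion}

We determined the minimax dynamic regret of nonstationary low-rank MDPs up to factors polynomial in $d$, $H$ and $\log K$. A persistent representation is paid for only once, even when the dynamics never stay still long enough to reveal it. Open problems include an oracle-efficient algorithm with the same rate, the sharp dependence on $d$ and $H$ (our exponents are large), adversarial rewards, and adaptation to the best $B$.

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe1999} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Agarwal et~al.(2020)]{agarwal2020} A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem[Agarwal et~al.(2023)]{agarwal2023} A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang and X. Zhang. Provable benefits of representational transfer in reinforcement learning. \emph{COLT}, 2023.
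\bibitem[Auer et~al.(2019)]{auer2019} P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Besbes et~al.(2014)]{besbes2014} O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem[Cheng et~al.(2022)]{cheng2022} Y. Cheng, S. Feng, J. Yang, H. Zhang and Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Cheng et~al.(2023)]{cheng2023} Y. Cheng, J. Yang and Y. Liang. Provably efficient algorithm for nonstationary low-rank MDPs. arXiv:2308.05471, 2023.
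\bibitem[Dong et~al.(2020)]{dong2020} K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}, 2020.
\bibitem[Duong et~al.(2024)]{duong2024} T. Duong, Z. Wang and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. \emph{NeurIPS}, 2024.
\bibitem[Duong et~al.(2026)]{duong2026} T. Duong, Z. Wang and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
\bibitem[Feng et~al.(2023)]{feng2023} S. Feng, M. Yin, R. Huang, Y.-X. Wang, J. Yang and Y. Liang. Non-stationary reinforcement learning under general function approximation. arXiv:2306.00861, 2023.
\bibitem[Foster et~al.(2019)]{foster2019} D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
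\bibitem[Foster and Rakhlin(2020)]{foster2020} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Huang and Cheng(2026)]{huang2026} R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
\bibitem[Jiang et~al.(2017)]{jiang2017} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2020)]{jin2020} C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem[Kong et~al.(2020)]{kong2020} W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
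\bibitem[Kong and Valiant(2018)]{kong2018} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem[Liu et~al.(2025)]{liu2025} H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
\bibitem[Mao et~al.(2021)]{mao2021} W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi and T. Ba\c{s}ar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. \emph{ICML}, 2021.
\bibitem[Mhammedi et~al.(2023)]{mhammedi2023} Z. Mhammedi, A. Block, D. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.
\bibitem[Qin et~al.(2022)]{qin2022} Y. Qin, T. Menara, S. Oymak, S. Ching and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. \emph{IEEE Open J. Control Syst.}, 2022.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
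\bibitem[Touati and Vincent(2020)]{touati2020} A. Touati and P. Vincent. Efficient learning in non-stationary linear Markov decision processes. arXiv:2010.12870, 2020.
\bibitem[Uehara et~al.(2022)]{uehara2022} M. Uehara, X. Zhang and W. Sun. Representation learning for online and offline RL in low-rank MDPs. \emph{ICLR}, 2022.
\bibitem[Wei and Luo(2021)]{wei2021} C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}, 2021.
\bibitem[Yatracos(1985)]{yatracos1985} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\bibitem[Zhou et~al.(2020)]{zhou2020} H. Zhou, J. Chen, L. Varshney and A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. arXiv:2010.04244, 2020.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

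\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

\textbf{Notation and elementary facts.} We complete the last window with copies of $\Mc^K$, which can only increase the regret. Put $\iota=\log(2dHK)\le m$. The parameters satisfy
\[
\eps_0\ge1/K,\qquad \eps^{-2}\le n\le\tau_0\le 4K/(B^2\ell).
\]
The letters $c,C$ denote positive absolute constants. They never depend on $c_2$, and they depend on $c_1$ only in Lemmas~\ref{lem:clean} and~\ref{lem:envelope}.

Let $\phi^\star=\phi^1$ and $\zeta=\min\{\Delta,2\sqrt d\Delta^\phi\}$. For all $k$, $h$ and $V:\Sc\to[0,1]$, there is a $w$ with
\begin{equation}\label{eq:approx}
\|w\|\le2\sqrt d,\qquad\|\Tc_h^kV-\ip{\phi_h^\star}{w}\|_\infty\le\zeta .
\end{equation}
Indeed, the coefficient of $\Tc_h^1V$ gives error at most $\Delta$, and that of $\Tc_h^kV$ gives error at most $2\sqrt d\Delta^\phi$.

Fix a window, and let $\delta$ be the part of $\Delta$ spent inside it. The symbols $\Tc_h$, $V^\pi_h$, $V_h^\star$, $Q_h^\star$ and $\E_\pi$ refer to the first MDP of the window. Replacing it by another MDP of the window changes $V_h^\pi$, $V_h^\star$ and the backup of any $[0,1]$-valued function by at most $\delta$. It changes the law of the states and actions under any policy by at most $\delta$ in total variation.

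Within a call we use the weighted expectations
\[
\E^l=\alpha_l\E_{\pi^l},\qquad\E^{<i}=\sum_{l<i}\E^l,\qquad\E^{\le i}=\sum_{l\le i}\E^l .
\]
A function belonging to step $h$ is evaluated at $s_h$ or $(s_h,a_h)$. A stopping rule cannot fire within $\theta\eps^{-2}\ge1/\eps$ episodes, so $\alpha_l\ge\eps$. Hence a segment contains between $n\eps\alpha_l$ and $2n\eps\alpha_l$ episodes of $\pi^l$, and
\begin{equation}\label{eq:mass}
\sum_{t:g(t)=g}\sum_a\nu_{t,a}\le2m\eps .
\end{equation}

We say that a call, or a stage, \emph{fails} if $v<V^\star-3\theta$ at its end.

\textbf{Organization of the Proof.} Appendix~\ref{app:decomp} bounds the regret in terms of the failed stages. Appendix~\ref{app:audit} analyzes the audit. Appendix~\ref{app:evidence} shows that a failed call leaves evidence for $\phi^\star$. Appendix~\ref{app:finish} bounds the number of failures, using $\log\rho_\eps(\phi^\star)$ as a potential.

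\subsection{Regret Decomposition}\label{app:decomp}

Call $\phi$ \emph{regular} in a call if the following holds for all $i$, $h$ and $w,w',w''\in\Wc$. The normalized sum in \eqref{eq:conf} is within $b$ of $\E^{<i}[(\Tc_hV_{h+1}^i-f_w)\,\sgn(f_{w'}-f_{w''})]$, and $\eps^2\sum_t|f_w-f_{w'}|(x_t)$ is within $b$ of $\E^{<i}|f_w-f_{w'}|$.

The call is \emph{clean} if the irregular $\phi$ have $\rho$-mass at most $1/40$ and, at the end of every trial $i$,
\begin{equation}\label{eq:trial}
\big|\eps^2D_h^i-\E^i[V_h^i-V_h^{\pi^i}]\big|\le\theta/4+3\delta\qquad\text{for all }h .
\end{equation}

\begin{lemma}\label{lem:clean}
With probability at least $1-\eps_0$, all calls in the window are clean.
\end{lemma}
\begin{proof}
Given the past, a training sample consists of at most $m\eps^{-2}$ independent episodes, and $V_{h+1}^i$ is fixed. The summands are bounded by $4$, and $\log|\Wc|\le Cd\iota$. Fix $\phi$. By Hoeffding's inequality and a union bound, with probability at least $1-K^{-3}/80$ all the sums are within $C\eps\sqrt{md\iota}$ of their conditional means. Drift moves these means by at most $9m\delta$. If $\delta\le\eps$, the total is at most $b$ for large $c_2$. Markov's inequality then bounds the irregular mass by $1/40$ with probability at least $1-K^{-3}/2$.

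Regularity is used only when $\delta\le\eps$, so \emph{by convention every $\phi$ is regular in a call with $\delta>\eps$}.

The increments of $D_h^i$ lie in $[-1,1]$, and their conditional means are within $3\delta$ of $\E_{\pi^i}[V_h^i-V_h^{\pi^i}]$. The maximal Azuma inequality gives \eqref{eq:trial} with probability at least $1-K^{-3}/2$, because $C\eps\sqrt\iota\le\theta/4$. Finally, a window has at most $2/\eps_0\le2K$ calls, and $2K^{-2}\le\eps_0$.
\end{proof}

The quantities in (R1) and (R2) grow by at most $\eps^2$ per episode. So in a clean call, every round satisfies
\begin{equation}\label{eq:short}
\alpha_l\big(v-V_1^l(s_1)\big)\le2\theta,\qquad\E^l[V_h^l-V_h^{\pi^l}]\le\tfrac32\theta+3\delta,
\end{equation}
where $v$ is the benchmark at the start of the call. An accepted policy has $\alpha_l=1$. Therefore, as long as all calls are clean,
\begin{equation}\label{eq:bench}
v\le V^{\bar\pi}+3\delta\le V^\star+3\delta .
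\end{equation}

\begin{lemma}\label{lem:window}
The stages always fit in the window. If all calls are clean, the regret in the window is $\lesssim\tau_0(\eps_0+\delta+F)$, where $F=\sum_\eps\eps\,\one\{\text{stage $\eps$ fails}\}$.
\end{lemma}
\begin{proof}
Counting the trial, the training samples and the audits, a call plays $\pi^l$ at most $(1+mH+2HN_a)n\alpha_l$ times. So it lasts at most $\Upsilon n$ episodes. The values of $n$ over the calls of stage $\eps$ add up to $\tau_0\eps_0/\eps$. Hence all stages together last at most $2\Upsilon\tau_0\le\tau$ episodes.

By \eqref{eq:short}, $\alpha_l(V^\star-V^{\pi^l})\le(V^\star-v)_++4\theta+3\delta$. Passing to the true MDP of an episode adds at most $2\delta$ to its regret. A call therefore has regret at most $\Upsilon n\big((V^\star-v)_++4\theta+5\delta\big)$.

We claim that $V^\star-v\lesssim\eps+F$ throughout stage $\eps$. This is trivial for $\eps=1$, and that stage never fails. For a later stage, let $\eps'$ be the finest completed stage that did not fail. Since $v$ never decreases, $V^\star-v\lesssim\eps'$. Either $\eps'=2\eps$, or stage $\eps'/2$ failed and $\eps'\le2F$. This proves the claim.

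The same argument and \eqref{eq:bench} show that the final incumbent has regret $\lesssim\eps_0+\delta+F$ per episode. Summing over the at most $\log_2(2K)$ stages and the remaining episodes proves the lemma.
\end{proof}

\subsection{Signal and Noise in the Audit}\label{app:audit}

Fix an audit, a step $h$ and a pair $(\phi,\phi')$. Let $\mathcal G_h$ be generated by the history before the samples for step $h$ and by the states $s_t$ of those samples. Given $\mathcal G_h$, the vectors $Y_t$ are independent. Put $\bar Y_t=\E[Y_t|\mathcal G_h]$, and define the \emph{signal} $\bar X_h(\phi,\phi')=\sum_t\bar Y_t$. Its $i$th component is $\Pi F^i$, where
\[
F^i=\sum_{t,a}\sqrt{\nu_{t,a}}\;\Tc_h^{k(t)}U_{h+1}^i(s_t,a)\,\mathbf e_{t,a}
\]
and $k(t)$ is the index of episode $t$.

\begin{lemma}\label{lem:signal}
The following hold.
\begin{enumerate}
\item[(a)] $\sum_t\E[\|Y_t\|^2|\mathcal G_h]\le4Adm/n$ and $\sum_t\|\bar Y_t\|^2\le4dm/n$.
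\item[(b)] For every challenger $\phi'$, $\|\bar X_h(\phi^\star,\phi')\|^2\le8m^2(\eps\delta+\zeta^2+1/n)$.
\item[(c)] Let the challenger be $\phi^\star$, and suppose that $\delta,\zeta\le\eps$ and $\|\bar X_h(\phi,\phi^\star)\|\le\kappa$. Then for each $i$ and at least half of the segments $g$, some $w\in\Wc$ satisfies $|\Tc_hU_{h+1}^i-f_w|\le e_{h,\phi,g}/10$ on all of $\Sc\times\Ac$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The targets $r_t+U^i_{h+1}(s_t')$ lie in $[0,2]$. Since $p_t(a)\ge\omega_t(a)/A$, we have $\nu_{t,a}/p_t(a)\le A/n$. Each component of $Y_t$ thus has second moment at most $(4A/n)\sum_a\|\Pi\mathbf e_{t,a}\|^2$. By Cauchy--Schwarz and $\sum_a\nu_{t,a}\le1/n$, each component of $\bar Y_t$ has squared norm at most $(4/n)\sum_a\|\Pi\mathbf e_{t,a}\|^2$. Now use $\sum_{t,a}\|\Pi\mathbf e_{t,a}\|^2\le\operatorname{tr}\Pi=d$ and $I\le m$.

(b) Let $\delta_g$ be the variation inside segment $g$, so that $\sum_g\delta_g\le\delta$. Take $w_g$ from \eqref{eq:approx}, applied to $U_{h+1}^i$ and the first episode of that segment. Throughout the segment, the backup of $U_{h+1}^i$ is within $\min\{2,\delta_g\}+\zeta\le\sqrt{2\delta_g}+\zeta$ of $\ip{\phi_h^\star}{w_g}$. Since $\Pi$ vanishes on $E_0$, \eqref{eq:mass} gives
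\[
\|\Pi F^i\|^2\le\|F^i-J((w_g,0))_g\|^2\le\sum_g2m\eps(4\delta_g+2\zeta^2)+\frac{4d}{K^2}\le8m\eps\delta+4m\zeta^2+\frac{8d}n .
\]
Sum over $i$.

(c) Take $w^\star$ from \eqref{eq:approx}, applied to $\Tc_hU_{h+1}^i$, and let $x^\star=J((0,w^\star))_g\in E_1$. By \eqref{eq:mass},
\[
\|F^i-x^\star\|^2\le2m(\delta+\zeta)^2+4dK^{-2}\le12m\eps^2\le\kappa^2 .
\]
Hence $\|\Pi x^\star\|\le2\kappa$. Because $x^\star\in E_1$, this norm is the distance from $x^\star$ to $E_0$. That is,
\[
\eps\sum_g\min_w\|(-w,w^\star)\|_{\Sigma_g}^2\le4\kappa^2 .
\]
So for at least half of the $1/\eps$ segments, some $w$ has $\|(-w,w^\star)\|_{\Sigma_g}\le3\kappa$. Then $\|w\|\le3\kappa K=W$, and $|\ip{\phi_h^\star}{w^\star}-\ip{\phi_h}{w}|\le3\kappa\|\psi\|_{\Sigma_g^{-1}}$ everywhere. Rounding $w$ to $\Wc$ and using \eqref{eq:approx} add at most $2\eps$. Since $\Tc_hU_{h+1}^i\in[0,2]$, clipping to $[-1,3]$ does not increase the error and caps it at $3$.
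\end{proof}

For a function $e\ge0$ on $\Sc\times\Ac$ define
\[
\Lambda_h(e)=\sum_{l\le I}\E^l\max_a\big[e(s_h,a)-\gap_h^l(s_h,a)/\chi\big].
\]
Each term is nonnegative, because a greedy action has gap zero. The functional $\Lambda_h$ is convex. Since the expected gap of $\pi^l$ is at most $\eps$,
\begin{equation}\label{eq:onpolicy}
\E^{\le I}[e(s_h,a_h)]\le\Lambda_h(e)+m\eps\le\Lambda_h(e)+b .
\end{equation}
Call $\phi$ \emph{covered} in an audit if, with challenger $\phi^\star$, we have $\Lambda_h(e_{h,\phi,g})\le b$ for all $h$ and $g$.

\begin{lemma}\label{lem:envelope}
Suppose $\delta\le\eps$. Given the history before an audit, with probability at least $1/2$ the uncovered $\phi$ have $\rho$-mass at most $\eps/40$.
\end{lemma}
\begin{proof}
Fix $\phi$, $h$ and $g$. For a $2d\times2d$ matrix $M$ of operator norm at most $W$, let
\[
G_M^l(s)=\max_a\big[10\min\{3,\|M\psi(s,a)\|+2\eps\}-\gap_h^l(s,a)/\chi\big]\in[0,30].
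\]
We must bound $\sum_l\E^lG_M^l$ at the random matrix $M=3\kappa\Sigma_g^{-1/2}$, whose norm is at most $W$.

The function $G_M^l$ is $15$-Lipschitz in $M$, and the matrices have an $\eps$-net of logarithmic size at most $Cd^2\iota$. Given the past, the episodes of the segment are independent. Let $l(t)$ be the index of the policy in episode $t$. Apply the multiplicative Chernoff bound on the net, divide by $n\eps\ge1/\eps$, and account for the mesh and the drift. With probability at least $1-\eps^2/(80H)$, all $M$ then satisfy
\begin{equation}\label{eq:chernoff}
\sum_l\E^lG_M^l\le\frac2{n\eps}\sum_{t:g(t)=g}G_M^{l(t)}(s_t)+C(d^2\iota+m)\eps .
\end{equation}

Now take $M=3\kappa\Sigma_g^{-1/2}$. Use $x\le\frac{\gap+\eps}{\chi}+\frac{\chi x^2}{4(\gap+\eps)}$ with $x=30\kappa\|\psi_{t,a}\|_{\Sigma_g^{-1}}$, and then \eqref{eq:design}:
\[
G_M^{l(t)}(s_t)\le21\eps+\frac{225\chi\kappa^2}\eps\max_a\omega_t(a)\|\psi_{t,a}\|_{\Sigma_g^{-1}}^2
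\le21\eps+\frac{450\chi d\kappa^2n}{\eps}\sum_a\nu_{t,a}\|\psi_{t,a}\|_{\Sigma_g^{-1}}^2 .
\]
The definition of $\Sigma_g$ gives $\eps^{-1}\sum_{t:g(t)=g}\sum_a\nu_{t,a}\|\psi_{t,a}\|_{\Sigma_g^{-1}}^2\le2d$. So the right side of \eqref{eq:chernoff} is at most $C\chi d^2\kappa^2/\eps$, which is at most $b$ for large $c_2$. A union bound over $h$ and $g$ shows that $\phi$ is uncovered with probability at most $\eps/80$. Markov's inequality finishes the proof.
\end{proof}

\subsection{A Failed Call Leaves Evidence}\label{app:evidence}

A call is a \emph{clean failure} if it fails, if $\delta,\zeta\le\eps$, and if it and all earlier calls of the window are clean. This event is determined when training ends.

\begin{lemma}\label{lem:evidence}
Consider an audit of a clean failure in which the uncovered $\phi$ have mass at most $\eps/40$. Then
\[
\rho\big\{\phi:\max_h\|\bar X_h(\phi,\phi^\star)\|>\kappa\big\}>1/10 .
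\]
\end{lemma}
\begin{proof}
Suppose not. We show that the call does not fail. Throughout, the challenger is $\phi^\star$.

Let $\Phi_0$ consist of the regular, covered $\phi$ with $\max_h\|\bar X_h(\phi,\phi^\star)\|\le\kappa$. Then $\rho(\Phi_0)\ge0.85$. By convexity and \eqref{eq:onpolicy},
\begin{equation}\label{eq:ebar}
\Lambda_h(\bar e_h)\le b+30m\eps/40\le2b,\qquad\E^{\le I}\bar e_h\le3b .
\end{equation}
Write $u_h^i=\Tc_hU_{h+1}^i$. For given $i$ and $h$, call $(\phi,g)$ a \emph{good pair} if $\phi\in\Phi_0$ and $g$ is one of the segments given by Lemma~\ref{lem:signal}(c). We measure sets of pairs by $\rho$ times the uniform distribution on segments. By that lemma and \eqref{eq:onpolicy}, a good pair comes with a vector $w\in\Wc$ such that
\begin{equation}\label{eq:witness}
|u_h^i-f_w|\le e_{h,\phi,g}/10,\qquad\E^{\le I}|u_h^i-f_w|\le b .
\end{equation}

\textbf{Step 1: the challenger's values are optimistic and close to ours.} Clearly $U_h^i\ge V_h^i$. We prove by backward induction on $h$ that, for all $i\le I$,
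\begin{equation}\label{eq:induct}
U_h^i\ge V_h^\star\quad\text{everywhere},\qquad\E^{\le i}[U_h^i-V_h^i]\le8b .
\end{equation}
All three functions vanish at step $H+1$. Assume \eqref{eq:induct} at step $h+1$.

For a good pair, the induction hypothesis and \eqref{eq:witness} give $\E^{<i}|\Tc_hV_{h+1}^i-f_w|\le9b$. By regularity,
\begin{equation}\label{eq:member}
w\in\Cc_h^i(\phi).
\end{equation}
Since $u_h^i\ge Q_h^\star$, it follows that $\bar Q_{h,\phi}^i\ge f_w\ge Q_h^\star-e_{h,\phi,g}/10$.

Fix $(s,a)$. The good pairs with $\bar Q_{h,\phi}^i\le\med_h^i$ at this point have mass at least $0.35/2>1/10$. Each of them has $e_{h,\phi,g}\ge10(Q_h^\star-\med_h^i)$ there. Hence $\med_h^i+\bar e_h\ge Q_h^\star$. This holds in every round, so $Q_h^i+\bar e_h\ge Q_h^\star$ and $U_h^i\ge V_h^\star$.

For the second claim, fix $l\le i$ and a state, and put $x=U_h^i-V_h^i\ge0$. Since $Q_h^i\le Q_h^l$, we have $\gap_h^i\ge\gap_h^l-(V_h^l-V_h^i)$. Since $U_h^i\ge V_h^\star\ge V_h^{\pi^l}$, we have $V_h^l-V_h^i\le V_h^l-V_h^{\pi^l}+x$. Therefore
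\[
x\le\max_a[\bar e_h-\gap_h^i]\le\max_a[\bar e_h-\gap_h^i/\chi]\le\max_a[\bar e_h-\gap_h^l/\chi]+\frac{V_h^l-V_h^{\pi^l}+x}\chi .
\]
Move $x/\chi\le x/2$ to the left, apply $\E^l$ and sum over $l\le i$. By \eqref{eq:short} and $\delta\le\eps$, we have $\E^l[V_h^l-V_h^{\pi^l}]\le2\theta$. With \eqref{eq:ebar} this gives
\[
\tfrac12\E^{\le i}[U_h^i-V_h^i]\le2b+2m\theta/\chi=4b .
\]
The induction is complete.

\textbf{Step 2: rule (R1) never fires.} By \eqref{eq:induct} at $h=1$,
\begin{equation}\label{eq:opt}
\alpha_i\big(V^\star-V_1^i(s_1)\big)\le8b .
\end{equation}
With \eqref{eq:bench}, this gives $\alpha_i(v-V_1^i(s_1))\le8b+3\delta<\theta$.

\textbf{Step 3: rule (R2) does not fire in all $m$ rounds.} Suppose that it does. Take a good pair for $(i,h)$, its vector $w$, and any $w'\in\Cc_h^i(\phi)$. By \eqref{eq:member}, both vectors satisfy the constraint in \eqref{eq:conf} with the sign $\sgn(f_{w'}-f_w)$. Subtracting the two constraints and using regularity gives $\E^{<i}|f_{w'}-f_w|\le21b$. Since $u_h^i\in[0,2]$ and we clip to $[-1,3]$,
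\[
\min\{1,|\ip{\phi_h}{w'-w}|\}\le|f_{w'}-u_h^i|+|f_w-u_h^i| .
\]
By \eqref{eq:witness}, $\E^{<i}$ of the left side is at most $23b$. Define
\[
\wid_{h,\phi}^i(s,a)=\sup\Big\{\min\{1,|\ip{\phi_h(s,a)}{y}|\}:\ \|y\|\le2W,\ \E^{<i}\min\{1,|\ip{\phi_h}y|\}\le23b\Big\}.
\]
Then $|f_{w'}-f_w|\le4\,\wid_{h,\phi}^i$, so every good pair satisfies
\begin{equation}\label{eq:upperQ}
\bar Q_{h,\phi}^i\le u_h^i+e_{h,\phi,g}/10+4\,\wid_{h,\phi}^i .
\end{equation}

Apply Lemma~\ref{lem:potential} with radius $2W$ and $\gamma=23b$, noting that $2mW/\gamma\le K$. For each $\phi$ and $h$, at most $d\log_2K$ rounds have $\E^i\wid_{h,\phi}^i>46d^2b$. By the choice of $m$, there is a round $i$ in which the $\phi$ for which this happens at some step have mass at most $1/10$. Fix that round, and remove these $\phi$ from $\Phi_0$. The remaining set $\Phi_1$ has mass at least $3/4$.

At any $(s,a)$, the good pairs with $\phi\in\Phi_1$ and $\bar Q_{h,\phi}^i\ge\med_h^i$ have mass at least $1/8$. Averaging \eqref{eq:upperQ} over them gives
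\[
Q_h^i\le(\med_h^i)_+\le u_h^i+\bar e_h+32\,\E_{\phi\sim\rho}\big[\one\{\phi\in\Phi_1\}\,\wid_{h,\phi}^i\big].
\]
By \eqref{eq:induct} and \eqref{eq:ebar}, $\E^i[Q_h^i-\Tc_hV_{h+1}^i]\le8b+3b+1472d^2b$. Telescoping along the trajectory, for every $h$,
\[
\E^i[V_h^i-V_h^{\pi^i}]=\sum_{h'\ge h}\E^i\big[\gap_{h'}^i+Q_{h'}^i-\Tc_{h'}V_{h'+1}^i\big]\le1500Hd^2b<\theta/2 .
\]
But (R2) fired in round $i$, so \eqref{eq:trial} makes the left side at least $\theta/2$ for some $h$. This is a contradiction.

By Steps 2 and 3, training accepts some $\pi^i$. Then $\alpha_i=1$, and \eqref{eq:opt} shows that the new benchmark satisfies $v\ge V^\star-8b-2\theta\ge V^\star-3\theta$. So the call does not fail.
\end{proof}

\subsection{Counting Failures and Completing the Proof}\label{app:finish}

Define
\[
\err=\frac{m^2(\eps\delta+\zeta^2+1/n)}{R^2}+\Big(\frac{Adm}{nR^2}\Big)^2 .
\]

\begin{lemma}\label{lem:score}
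Condition on the history before an audit. For every $\phi$,
\[
\E\,\sco(\phi^\star,\phi)\le C\,\err,\qquad\E\,\sco(\phi^\star,\phi)^2\le C\,\err .
\]
Moreover, there is a number $\bar u\ge0$ such that, with $\phi\sim\rho$,
\[
\E\,\sco(\phi,\phi^\star)\ge\bar u/2-C\,\err,\qquad\E\,\sco(\phi,\phi^\star)^2\le C(\bar u+\err).
\]
If the call is a clean failure, then $\bar u\ge\kappa^2/(40HR^2)$.
\end{lemma}
\begin{proof}
Given $\mathcal G_h$ and the signs, $X_h^+$ and $X_h^-$ are independent with means $\bar X_h\pm\xi$, where $\xi=\sum_tz_t\bar Y_t$. By Lemma~\ref{lem:signal}(a), their variances are at most $16Adm/n$, and $\E[\|\xi\|^2|\mathcal G_h]\le4dm/n$. Apply Lemma~\ref{lem:product} given $\mathcal G_h$ and average over $h$, using Jensen's inequality for the second moments. The first display then follows from Lemma~\ref{lem:signal}(b). The second follows with
\[
\bar u=\frac1H\sum_h\E\,\E_{\phi\sim\rho}\|\varsigma(\bar X_h(\phi,\phi^\star))\|^2 .
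\]
In both kinds of stage $R\ge\kappa$, so $\|x\|>\kappa$ implies $\|\varsigma(x)\|^2\ge\kappa^2/(2R^2)$. Lemmas~\ref{lem:envelope} and~\ref{lem:evidence} now give the lower bound on $\bar u$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $N=\lceil K/\tau\rceil$ be the number of windows. For each $\eps$,
\[
\sum_{\text{windows}}\eps\,\Pb(\text{stage $\eps$ fails})\le CH\big(B^2\ell\eps_0+N(\eps_0+\zeta)+\Delta\big).
\]
\end{lemma}
\begin{proof}
The claim is trivial if $\zeta>\eps$, so assume $\zeta\le\eps$. In a given window, let $p$ be the probability that every call of stage $\eps$ is a clean failure. If the stage fails, then all its calls fail, because $v$ never decreases. By Lemma~\ref{lem:clean},
\begin{equation}\label{eq:failp}
\eps\,\Pb(\text{stage $\eps$ fails})\le\eps p+\eps_0+\delta,
\end{equation}
where the last term covers the case $\delta>\eps$. Let $\gamma$ be the expected increase of $\log\rho_\eps(\phi^\star)$ in this window. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

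\emph{Fine stage.} Here $R^2=(c_1Hm)^2B^2\eps_0\eps$ and $1/n=B\eps_0\eps/A\le\eps_0\eps$. Hence
\[
\frac{\kappa^2}{R^2}=\frac\eps{B^2\eps_0},\qquad\err\le\frac{2(\eps_0+\delta+\zeta)}{B^2\eps_0}.
\]
By Lemma~\ref{lem:score}, the conditional mean of $\log(1+\eta Z(\phi^\star))$ is at least $\eta(\bar u/2-C\,\err)-C\eta^2(\bar u+\err)$. For a small absolute $\eta$, this is at least $\eta\bar u/4-C\,\err$. Therefore
\begin{equation}\label{eq:gain}
B^2\eps_0\,\gamma\ge\frac cH\,\eps p-C(\eps_0+\delta+\zeta).
\end{equation}

\emph{Coarse stage.} First let $\delta\le\eps$. Then $\err\le4/(c_1H)^2$. We choose $c_1\ge4$ so large that the terms $C\,\err$ in Lemma~\ref{lem:score} are at most $1/(400H)$. By Azuma's inequality over the $N_a$ audits, $\tilde\sco(\phi^\star,\phi)$ is nonzero with probability at most $1/K$ for each $\phi$. After a clean failure, with $\phi\sim\rho$,
\[
\E\,\tilde\sco(\phi,\phi^\star)\ge\frac1{80H}-\frac1{400H}-\frac1{200H}=\frac1{200H}.
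\]
In this stage $\tilde\sco\in[0,1]$, and $\log(1+\eta(x-y))\ge\eta x/2-2\eta y$ for $x,y\in[0,1]$. So each call increases $\log\rho_\eps(\phi^\star)$ by at least $cp/H-1/K$ in expectation.

If instead $\delta>\eps$, then $p=0$ and each call decreases $\log\rho_\eps(\phi^\star)$ by at most $1<\delta/\eps$. There are $\eps/(B\eps_0)$ calls. In both cases \eqref{eq:gain} therefore holds with $B\eps_0\gamma$ on the left.

Finally, $\rho_\eps(\phi^\star)$ starts at $1/|\Phi|$ and never exceeds $1$. So the values of $\gamma$ add up to at most $\ell$ over all windows. The values of $\delta$ add up to at most $\Delta$. Summing \eqref{eq:gain} and \eqref{eq:failp} over the windows proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
By Lemma~\ref{lem:clean}, the event that some call is not clean contributes at most $\tau\eps_0$ to the expected regret of a window. Lemmas~\ref{lem:window} and~\ref{lem:count} then give
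\[
\Reg(K)\lesssim\tau_0\big(B^2\ell\eps_0+N(\eps_0+\zeta)+\Delta\big).
\]
We have $\tau_0\le4K/(B^2\ell)$ and $N\tau_0\le5K$. Hence $\Reg(K)\lesssim K\eps_0+K\zeta+K\Delta/(B^2\ell)$. It remains to use $K\eps_0\le\sqrt{AB\ell K}$ and $\zeta\le2\sqrt d\min\{\Delta^\phi,\Delta\}$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}}

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\Vc=\Delta/(B^2\ell)+\Delta^\phi$. The right side of \eqref{eq:tradeoff} equals $\sqrt{\Gamma K}+(\Gamma\Vc)^{1/3}K^{2/3}$, so we may assume $\Vc\le K$. By Theorem~\ref{thm:base}, restarting every $T\le K$ episodes gives regret $\lesssim K\sqrt{\Gamma/T}+T\Vc$. The choice $T=\min\{K,\lceil(K\sqrt\Gamma/\Vc)^{2/3}\rceil\}$ proves \eqref{eq:tradeoff}.

Now take $B=\max\{1,A\Delta K^2/\Rc^3\}$. This is at most $A$, since $\Rc^3\ge\Delta K^2$. Then $A\Delta K^2/B\le\Rc^3$, and \eqref{eq:rate} gives
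\[
AB\ell K=\max\Big\{A\ell K,\frac{A^2\ell\Delta K^3}{\Rc^3}\Big\}\le\Rc^2,\qquad
AB\ell\Delta^\phi K^2=\max\Big\{A\ell\Delta^\phi K^2,\frac{A^2\ell\Delta\Delta^\phi K^4}{\Rc^3}\Big\}\le\Rc^3 .
\]
Rounding $B$ down to a power of two costs a constant factor. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The representation marks one action in each state. That action is slightly good or slightly bad, according to a sign that keeps changing. The notation in this subsection is local.

\textbf{Construction.} Fix $\eps\in(0,1/4]$. Let $N=\lfloor e^\ell\rfloor\ge A^{10}$. The states are $s_1$, the \emph{contexts} $x\in\Ac^N$, and two states $+$ and $-$. Step 1 leads to a uniform context. For $z\in[N]$ and $\sigma\in\{\pm1\}$, step 2 is given by
\[
\phi_2^z(s,a)=\tfrac12\mathbf e_1+\eps\,\one\{s\text{ is a context and }a=s(z)\}\,\mathbf e_2,\qquad\mu_2(\pm)=\mathbf e_1\pm\sigma\mathbf e_2,
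\]
with $\mu_2=0$ at other states. The only reward is $1$, earned at step 3 in state $+$. All later transitions lead to $-$. For step 1 use the constant feature $\mathbf e_1$. For $h\ge3$ use $\mathbf e_1$ at $+$ and $\mathbf e_2$ elsewhere. This is a low-rank MDP for every $d\ge4$. Let $\Phi=\{\phi^z:z\in[N]\}$.

With the convention $1/0=\infty$, set
\[
\tau=\min\{K,\lceil4\eps K/\Delta\rceil\},\qquad T=\min\{K,\lceil4\eps K/\Delta^\phi\rceil\}\ge\tau .
\]
Draw $z$ and $\sigma$ uniformly. Redraw $z$ after every multiple of $T$, and redraw $\sigma$ after every multiple of $\tau$ or $T$. There are at most $\Delta^\phi/(4\eps)$ redraws of $z$, and at most $\Delta/(2\eps)$ redraw times in total. Each redraw time moves the MDP by at most $2\eps$, and each redraw of $z$ moves the representation by at most $\eps$. So both budgets are respected.

It suffices to bound the average regret under this prior. Consider one period between redraws of $z$. Condition on the earlier history and on the random seed of the algorithm. In episode $t$ of the period, let $x_t$ be the context, $a_t$ the action at step 2, and $y_t\in\{\pm1\}$ the next state. Put $I_t=\one\{a_t=x_t(z)\}$. The expected regret of the episode is
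\begin{equation}\label{eq:lbreg}
\eps\,\Pb(\sigma=1,I_t=0)+\eps\,\Pb(\sigma=-1,I_t=1).
\end{equation}

Let $\bar\sigma_t$ be the conditional mean of the current sign, given $z$ and the history before episode $t$. Given also $x_t$, the outcome $y_t$ has probability $(1+2\eps\bar\sigma_tI_ty_t)/2$. Between redraws of $\sigma$, the process $\bar\sigma_t$ is a martingale that starts at $0$. Bayes' rule gives
\begin{equation}\label{eq:incr}
|\bar\sigma_{t+1}-\bar\sigma_t|=\frac{2\eps I_t(1-\bar\sigma_t^2)}{1+2\eps\bar\sigma_tI_ty_t}\le4\eps I_t .
\end{equation}

\textbf{Case 1: $\eps^2(\tau-1)\le1/64$.} Here the sign cannot be learned. By \eqref{eq:incr}, $\E\bar\sigma_t^2\le16\eps^2(\tau-1)\le1/4$. So \eqref{eq:lbreg} is at least $\eps\,\E(1-|\bar\sigma_t|)/2\ge\eps/4$.

\textbf{Case 2: $\eps^2(\tau-1)>1/64$.} Here we bound the information about $z$. Let $\Pb_0$ be the law under which all $y_t$ are fair coins. The likelihood ratio of $z$ against $\Pb_0$ is $L_t(z)=\prod_{t'\le t}(1+2\eps\bar\sigma_{t'}I_{t'}y_{t'})$. Let
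\[
O_t=\one\{L_{t'}(z)\le\sqrt N\text{ for all }t'<t\}.
\]
We claim that every $g_t\in[0,1]$ determined by $z$ and the history before episode $t$ satisfies
\begin{equation}\label{eq:hit}
\E[O_tg_tI_t]\le\frac2A\E[O_tg_t]+A^{-3}.
\end{equation}
To see this, put $p_z=O_t(z)g_t(z)L_{t-1}(z)/N\le N^{-1/2}$ and $p=\sum_zp_z$. The left side is at most $\E_0\max_aZ_a$, where $Z_a=\sum_zp_z\one\{x_t(z)=a\}$. Given the past, the coordinates of $x_t$ are independent and uniform. So each $Z_a$ has mean $p/A$, and their variances add up to at most $\sum_zp_z^2\le pN^{-1/2}$. The conditional mean of $\max_aZ_a$ is thus at most
\[
\frac pA+\sqrt{pN^{-1/2}}\le\frac{2p}A+\frac A{4\sqrt N}.
\]
Since $\E_0p=\E[O_tg_t]$, this proves \eqref{eq:hit}.

Taking $g_t=1$ gives $\E[O_tI_t]\le3/A$. The sequence $O_t$ is nonincreasing, and $O_t$ is determined before episode $t$. Between redraws of $\sigma$, \eqref{eq:incr} therefore gives $\E[O_{t+1}\bar\sigma_{t+1}^2]\le\E[O_t\bar\sigma_t^2]+48\eps^2/A$. Hence
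\[
\E[O_t\bar\sigma_t^2]\le\min\{1,48\eps^2(\tau-1)/A\}.
\]
Let $\Xi=\sum_tO_t\log(1+2\eps\bar\sigma_tI_ty_t)$ be the stopped log-likelihood ratio. Use $\log(1+x)\le x$, and then \eqref{eq:hit} with $g_t=\bar\sigma_t^2$. The case assumption absorbs the term $A^{-3}$, and we get
\[
\E\,\Xi\le4\eps^2\sum_t\E[O_t\bar\sigma_t^2I_t]\le\frac{CT\eps^2}A\min\Big\{1,\frac{\eps^2(\tau-1)}A\Big\}.
\]
In this case $T\ge\tau\ge2$, so $T\le\min\{K,8\eps K/\Delta^\phi\}$. Also $\tau-1\le4\eps K/\Delta$. Thus
\begin{equation}\label{eq:info}
\E\,\Xi\le C\min\Big\{\frac{K\eps^2}A,\ \frac{K^2\eps^5}{A^2\Delta},\ \frac{K\eps^3}{A\Delta^\phi},\ \frac{K^2\eps^6}{A^2\Delta\Delta^\phi}\Big\}.
\end{equation}

Suppose that $\E\,\Xi\le\ell/100$. If some $O_t$ is zero, then $\Xi>\frac12\log N\ge0.45\ell$. Moreover $\E(-\Xi)_+\le\E e^{-\Xi}=1$. Since $\ell\ge27$, some $O_t$ is zero with probability at most $(\ell/100+1)/(0.45\ell)\le1/8$. Then $\Pb(I_t=1)\le1/8+3/A\le5/16$. So \eqref{eq:lbreg} is at least $\eps(1/2-5/16)\ge\eps/8$.

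\textbf{Choice of $\eps$.} Let $Q$ be the largest of
\[
\Big(\frac\Delta K\Big)^{1/3},\quad\Big(\frac{A\ell}K\Big)^{1/2},\quad\Big(\frac{A^2\ell\Delta}{K^2}\Big)^{1/5},\quad\Big(\frac{A\ell\Delta^\phi}K\Big)^{1/3},\quad\Big(\frac{A^2\ell\Delta\Delta^\phi}{K^2}\Big)^{1/6}.
\]
Then $KQ\ge\Rc/5$. Take $\eps=c_0\min\{1,Q\}$ for a small absolute constant $c_0$. If the first quantity is the largest, then $\eps^2(\tau-1)\le4c_0^3$ and we are in Case 1. Otherwise, either we are in Case 1, or the matching entry of \eqref{eq:info} gives $\E\,\Xi\le Cc_0^2\ell\le\ell/100$. In all cases every episode has expected regret at least $\eps/8$. The total is at least $c_0\min\{K,\Rc\}/40$. \qed

\section{Proof of Theorem~\ref{thm:ada}}

For a block $\Ic$, let $\Delta(\Ic)$ and $\Delta^\phi(\Ic)$ be the variations over its episodes. Put $\Vc(\Ic)=\Delta(\Ic)/(B^2\ell)+\Delta^\phi(\Ic)$, and let $\Vc$ be the same quantity for all $K$ episodes. Note that $\Delta(\Ic)\le\Gamma\Vc(\Ic)$. Define $F_T=K\beta_T/T$, which decreases in $T$.

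Let $T^\star$ be the largest length with $c_\star T\Vc\le F_T$. If there is none, then $\Gamma\Vc\ge K/3$ and the theorem is trivial. Otherwise, either $T^\star\ge K$ or $2T^\star$ violates the inequality. In both cases
\[
F_{T^\star}\lesssim\sqrt{\Gamma K}+(\Gamma\Vc)^{1/3}K^{2/3}.
\]
It thus suffices to show $\Reg(K)\lesssim F_{T^\star}$. We will use that $\Delta\le\Gamma\Vc\le F_{T^\star}$.

\textbf{Setup for one phase.} Condition on the history at the start of the phase. Pad the environment with copies of $\Mc^K$, so that the number of cycles equals the largest length. Give every block, active or not, an independent virtual run of MERIT on its slots. These runs are independent of the activation coins, and the algorithm follows them on the active blocks.

For a block $\Ic$ of length $S\le T$, let $G_T(\Ic)\ge0$ be the regret, during $\Ic$, of the run of length $T$ that contains $\Ic$. Let $G_T$ be the total regret of all runs of length $T$. Passing to a subsequence does not increase variation, so Theorem~\ref{thm:base} gives
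\begin{equation}\label{eq:blockreg}
\E\,G_S(\Ic)\le\beta_S+c_\star S\,\Vc(\Ic),\qquad\text{and hence}\qquad\E\,G_T\le3F_T\quad\text{for }T\le T^\star .
\end{equation}
So the active blocks of each length $T\le\min\{P,T^\star\}$ contribute expected regret at most $3\sqrt{T/P}\,F_T=3F_P$. The regret of the phase, including the repeated policies, is at most $L$ times the regret of the active blocks, plus $2L\Delta$.

Let $D_T(\Ic)$ be the reward of the run of $\Ic$ minus the reward, during $\Ic$, of the run of length $T>S$. The optimal values in two slots of a cycle differ by at most the variation in that cycle. By Azuma's inequality, with probability at least $1-1/(16K)$, all such pairs satisfy
\begin{equation}\label{eq:noise}
\big|D_T(\Ic)-G_T(\Ic)+G_S(\Ic)\big|\le\beta_S+\Delta(\Ic).
\end{equation}

\textbf{Phases with $P\le T^\star$.} By the above, such a phase has expected regret $\lesssim F_P$. Under \eqref{eq:noise}, an alarm requires both blocks to be active and $G_T(\Ic)+\Delta(\Ic)\ge\beta_S$. The expected number of such pairs is at most
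\[
\sum_{S<T\le P}\sqrt{\frac SP}\sqrt{\frac TP}\,\frac{4F_T}{\beta_S}\le\frac{4L^2K}P\le\frac{N_P}8 .
\]
So the phase is followed by another with probability at most $1/4$. The phase with $P=T^\star/2^j$ is thus reached with probability at most $4^{-j}$, and it has $F_P=2^{j/2}F_{T^\star}$. Together these phases cost $\lesssim F_{T^\star}$.

\textbf{Phases with $P>T^\star$.} There are at most $L$ of them. It remains to bound, in one such phase, the regret of the active blocks of one length $T>T^\star$. We call a block $\Ic$ of length $S\le T^\star$
\begin{itemize}
\item \emph{live} if it starts before the phase ends and lies in an active block of length $T$;
\item \emph{heavy} if $G_T(\Ic)>8\beta_S$;
\item \emph{calm} if $c_\star S\,\Vc(\Ic)\le\beta_S$.
\end{itemize}
Blocks of the smallest length are never heavy, since that length is below $2\Gamma$. Assign each cycle to the longest block of length at most $T^\star$ that contains it and is not heavy. That block either has length $T^\star$ or is one half of a heavy block. Hence the regret in question is at most
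\begin{equation}\label{eq:heavy}
16F_{T^\star}+16\sum_{S\le T^\star}\beta_S\cdot\#\{\text{live heavy blocks of length }S\}.
\end{equation}
For each $S$, the number of blocks that are not calm, multiplied by $\beta_S$, is at most $c_\star S\Vc\le F_{T^\star}$.

Let $\Ic$ be calm. Then $\Delta(\Ic)\le\beta_S$. By \eqref{eq:blockreg} and Markov's inequality, $G_S(\Ic)\le4\beta_S$ with probability at least $1/2$. The event that $\Ic$ is live and heavy is independent of its own run and of its own coin. Given that event, with probability at least $\frac12\sqrt{S/P}$ the block is active and has $G_S(\Ic)\le4\beta_S$. Under \eqref{eq:noise}, such a block has $D_T(\Ic)>2\beta_S$, so it raises an alarm if it is completed.

Fewer than $N_P$ alarms occur before the last cycle of the phase. So under \eqref{eq:noise} there are at most $N_P$ such blocks of length $S$. The failure of \eqref{eq:noise} adds at most $1$ to their expected number. Therefore
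\[
\beta_S\,\E\,\#\{\text{live, heavy and calm blocks of length }S\}\le2\sqrt{P/S}\,\beta_S(N_P+1)=2\beta_P(N_P+1)\lesssim F_P\le F_{T^\star}.
\]
Thus \eqref{eq:heavy} has expectation $\lesssim F_{T^\star}$. Summing over the lengths and the phases completes the proof. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{kiefer1960}]\label{lem:kw}
For any finite family of vectors $x_a\in\Rb^p$ there is a distribution $q$ such that $x_ax_a^\top\preceq p\sum_{a'}q(a')x_{a'}x_{a'}^\top$ for all $a$.
\end{lemma}

\begin{lemma}[Truncated $\ell_1$ potential]\label{lem:potential}
Let $\lambda_1,\dots,\lambda_m$ be measures of mass at most $1$ on the unit ball of $\Rb^d$, and let $\gamma,r>0$. Define
\[
N_i(y)=\sum_{l<i}\int\min\{1,|\ip xy|\}\,d\lambda_l(x),\qquad\mathcal K_i=\{y:\|y\|\le r,\ N_i(y)\le\gamma\}.
\]
Then at most $d\log_2\max\{1,mr/\gamma\}$ indices $i\in[m]$ satisfy $\int\sup_{y\in\mathcal K_i}\min\{1,|\ip xy|\}\,d\lambda_i(x)>2d^2\gamma$.
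\end{lemma}
\begin{proof}
The sets $\mathcal K_1\supseteq\dots\supseteq\mathcal K_{m+1}$ are compact and contain the ball of radius $\min\{r,\gamma/m\}$. Let $D_i$ be the largest absolute determinant of $d$ vectors in $\mathcal K_i$. Then $D_1/D_{m+1}\le\max\{1,mr/\gamma\}^d$. It suffices to show that $D_i>2D_{i+1}$ for each index in the statement.

Let $y_1,\dots,y_d$ attain $D_i$. By Cramer's rule, every $y\in\mathcal K_i$ is a combination of them with coefficients in $[-1,1]$. So the supremum in the statement is at most $\sum_j\min\{1,|\ip x{y_j}|\}$. Hence some $y_j$ has $N_{i+1}(y_j)>2d\gamma$.

Write $y_j=\sum_kc_ky_k'$, where $y_1',\dots,y_d'$ attain $D_{i+1}$. Then $N_{i+1}(y_j)\le\gamma\sum_k\max\{1,|c_k|\}$, so $|c_k|>2$ for some $k$. Replacing $y_k'$ by $y_j$ gives $d$ vectors of $\mathcal K_i$ with absolute determinant above $2D_{i+1}$.
\end{proof}

\begin{lemma}[Product of two halves]\label{lem:product}
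Let $x$ be a fixed vector, and let $\xi$ be a random vector measurable with respect to a $\sigma$-field $\mathcal F$. Given $\mathcal F$, let $X^+$ and $X^-$ be independent, with means $x\pm\xi$ and $\E[\|X^\pm-(x\pm\xi)\|^2|\mathcal F]\le\sigma^2$. Put
\[
S=\ip{\varsigma(X^+)}{\varsigma(X^-)},\qquad u=\|\varsigma(x)\|^2,\qquad e=\frac{\E\|\xi\|^2}{R^2}+\frac{\sigma^4}{R^4}.
\]
Then $|\E S-u|\le u/2+54e$ and $\E S^2\le6u+18e$.
\end{lemma}
\begin{proof}
With $\varrho=\sqrt{R^2+\|x\|^2}$, the derivatives of $\varsigma$ at $x$ in direction $y$ are
\[
D\varsigma[y]=\frac y\varrho-\frac{x\ip xy}{\varrho^3},\qquad D^2\varsigma[y,y]=-\frac{2y\ip xy+x\|y\|^2}{\varrho^3}+\frac{3x\ip xy^2}{\varrho^5}.
\]
So $\varsigma$ is $1/R$-Lipschitz, and $\|D^2\varsigma[y,y]\|\le6\|y\|^2/R^2$ at every point. By Taylor's theorem around $x\pm\xi$, each $\E[\varsigma(X^\pm)|\mathcal F]$ is within $t=\|\xi\|/R+3\sigma^2/R^2$ of $\varsigma(x)$. By conditional independence,
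\[
|\E[S|\mathcal F]-u|\le2\sqrt u\,t+t^2\le u/2+3t^2 .
\]
Since $\E t^2\le18e$, the first claim follows.

For the second claim, let $a=3u+3\|\xi\|^2/R^2$. Then $\E[\|\varsigma(X^\pm)\|^2|\mathcal F]\le\min\{1,a\}+3\sigma^2/R^2$. By Cauchy--Schwarz and conditional independence, $\E[S^2|\mathcal F]$ is at most the square of this bound, and so at most $2a+18\sigma^4/R^4$. Taking expectations finishes the proof.
\end{proof}

\end{document}
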